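# A Constant-Dimensional Embedding for Hierarchies with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct dual-encoder embeddings of constant dimension for all hierarchies that exclude a fixed minor, and show that no other subgraph-closed class of hierarchies has them.

## 1 Introduction

We wish to retrieve documents from a hierarchy, given as a directed graph $G$ on $n$ vertices. Write $u\preceq v$ if $G$ has a directed path, possibly empty, from $u$ to $v$. Document $v$ is relevant to query $u$ exactly when $u\preceq v$. A *reachability embedding* of dimension $d$ assigns vectors $a_u,b_u\in\mathbb R^d$ to each vertex so that
$$\langle a_u,b_v\rangle>0\iff u\preceq v .$$
It thus represents the *descendant sets* $\{v:u\preceq v\}$ by halfspaces. Throughout, connectivity, planarity, treewidth and minors refer to the underlying undirected graph.

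You et al. (2025) obtain dimension $O(s\log n)$ when descendant sets have size at most $s$. Gokhale et al. (2026) obtain dimension $3$ for rooted trees and $O(t\log n)$ for treewidth $t$, and show that general hierarchies need $\Omega(n)$. With a fixed excluded minor, their treewidth bound gives $O(\sqrt n\log n)$. This leaves open which classes of hierarchies admit a dimension independent of $n$. We settle the question for subgraph-closed classes.

**Theorem 1.** *Let $\mathcal G$ be a class of graphs closed under subgraphs. For the directed graphs whose underlying graphs lie in $\mathcal G$, the following are equivalent.*

1. *They have reachability embeddings of bounded dimension.*
2. *Their descendant sets have bounded VC dimension.*
3. *For some $h$, none of them has a $K_h$ minor.*

That (3) implies (2) is due to Le and Wulff-Nilsen (2024). Our contribution is that (3) implies (1). The remaining implications are elementary and appear in the appendix. Our dimension is a very large function of $h$, and we make no claim about margins or numerical precision.

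We will decide whether $u\preceq v$ by a program with a bounded number of steps, each of which has a low-dimensional Euclidean representation. Proposition 3 turns such a program into one embedding. The representations are ratios, which compose as in Beigel, Reingold and Spielman (1995).

**Definition 2.** *Let $U,V,W$ be finite sets. A partial function $f\colon U\times V\to W$ has* soft rank *at most $c$ if, for every $\varepsilon>0$ and every finite family $\Phi$ of functions $W\to\mathbb R$, there are scales $\omega(u,v)>0$ and $U\times V$ matrices $M_\phi$, $\phi\in\Phi$, of rank at most $c$ such that*
$$\bigl|M_\phi(u,v)/\omega(u,v)-\phi(f(u,v))\bigr|<\varepsilon$$
*wherever $f$ is defined.*

If the predicate $u\preceq v$ has soft rank at most $c$, then taking $\phi=\pm1$ and $\varepsilon=1$ gives a reachability embedding of dimension $c$.

**Proposition 3.** *If $f,g_1,g_2$ have soft ranks at most $c,c_1,c_2$, then $(u,v)\mapsto f(g_1(u,v),g_2(u,v))$ has soft rank at most $cc_1c_2$.*

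*Proof.* Given $\Phi$ and $\varepsilon$, take scales $\omega$ and matrices $M_\phi(x,y)=\sum_{k\le c}\alpha_{\phi,k}(x)\beta_{\phi,k}(y)$ for $f$. Apply Definition 2 with accuracy $\delta$ to $g_1$ and the family of all $\alpha_{\phi,k}$, obtaining $\omega_1$ and $A_{\phi,k}$. Do the same for $g_2$ and the $\beta_{\phi,k}$, obtaining $\omega_2$ and $B_{\phi,k}$.

The sum of entrywise products $\sum_kA_{\phi,k}\circ B_{\phi,k}$ has rank at most $cc_1c_2$. Divided by $\omega_1\omega_2\,\omega(g_1,g_2)$, it tends to $M_\phi(g_1,g_2)/\omega(g_1,g_2)$ as $\delta\to0$. ∎

Below, *bounded* means bounded in terms of the structural parameters $h,k,w$ alone. A function of bounded soft rank is *cheap*. A *short program* performs a bounded number of steps, each applying a cheap function to two stored values. By Proposition 3, anything that a short program computes from $(u,v)$ is cheap.

**Proposition 4.** *Short programs can do the following.*

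1. *Evaluate any function of one value (a* table*), or of two values one of which has bounded range, and branch on a bit.*
2. *Compare two integers.*
3. *In a rooted forest with fixed distinct integer keys, find the node of least key on the path from $x$ to an ancestor $y$.*
4. *In a rooted tree, find the lowest common ancestor of two nodes, and the neighbour of one node in the direction of the other.*
5. *Decide reachability in a directed graph of bounded treewidth, or in a planar directed graph in which some vertex reaches all others.*

*Proof.* (1) If one argument has $c$ possible values, every matrix has rank at most $c$. A table has soft rank one. To select between $x$ and $y$ by a bit, first use the bit to keep $x$ or replace it by a symbol $\bot$. Then return $x$ if $x\ne\bot$ and $y$ otherwise, which has soft rank at most two. To branch, run both branches and select the result. Partial functions in the unused branch are given fixed valid arguments.

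(2) To test $x\le y$, take $M_\phi=\phi(\text{true})\gamma^{2x}+\phi(\text{false})\gamma^{2y+1}$ and $\omega=\gamma^{2x}+\gamma^{2y+1}$, and let $\gamma\to0$.

(3) Call $z$ active for $x$ if it is $x$ or an ancestor of $x$. As in the embedding of Hutter and Osborne (2013), inactive nodes contribute zero and active nodes carry multiplicative discounts:
$$F_\phi(x)=\sum_{z\text{ active for }x}\gamma^{\mathrm{key}(z)}\phi(z).$$
Let $M_\phi(x,y)=F_\phi(x)-F_\phi(\text{parent of }y)$, the second term being zero if $y$ is a root. This matrix has rank at most two, and its entry is the sum over the path from $x$ to $y$. Take $\omega=M_1$ and let $\gamma\to0$.

(4) We reduce to range minima, as in Bender and Farach-Colton (2000). If $x$ precedes $y$ in preorder, the last node of least depth in the preorder range $(x,y]$ is the child of their lowest common ancestor in the direction of $y$. Part (3), applied to a path, finds this node. Both claims follow using the parent table.

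(5) A poset has Boolean dimension at most $b$ if its order relation is a Boolean function of the comparisons in $b$ linear orders. Boolean dimension is bounded in terms of the treewidth of the cover graph (Felsner, Mészáros and Micek, 2020). It is bounded by an absolute constant if the cover graph is planar and there is a unique minimal element (Blake, Micek and Trotter, 2022). Contract the strong components, and apply these results with (1) and (2). ∎

We also use disjoint unions freely. If functions on disjoint sets $U_j\times V_j$ each have soft rank at most $c$, then so does their union, as a partial function on $\bigsqcup U_j\times\bigsqcup V_j$. Indeed, we can stack the factors of their matrices.

The next proposition combines tests along a tree.

**Proposition 5.** *Let $\preceq$ be a preorder on a finite set, each of whose elements sits at a node of a rooted tree. Let each tree edge have at most $k$* portals*, which are elements sitting at its endpoints. Suppose that:*

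1. *testing $u\preceq v$ is cheap for elements at equal or adjacent nodes;*
2. *if $u\preceq v$ and the tree path from $u$ to $v$ is $s_0,\dots,s_l$ with $l\ge2$, then for $i=1$ or $i=2$ the edge $s_{i-1}s_i$ has portals $p$ at $s_{i-1}$ and $p'$ at $s_i$ with $u\preceq p\preceq p'\preceq v$.*

*Then $\preceq$ is cheap.*

*Proof.* Form a directed graph $\Gamma$ on the pairs $(p,e)$, where $p$ is a portal of $e$. Put an arc from $(p,e)$ to $(q,f)$ if $p\preceq q$ and $e,f$ lie on a common rootward path of at most three edges. Its treewidth is less than $3k$.

Suppose $u\preceq v$ and $l\ge2$. Iterating (2) gives a chain
$$u\preceq p_1\preceq p_1'\preceq\dots\preceq p_t\preceq p_t'\preceq v$$
whose edges advance along the tree path by one or two at a time. Consecutive terms sit at equal or adjacent nodes. Every link of the chain is an arc of $\Gamma$, except the first, the last, and possibly one that passes the lowest common ancestor.

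Compute the at most eight edges of the tree path that are within two steps of $s_0$, of $s_l$ or of the lowest common ancestor. Among their portals together with $u$ and $v$, record every relation certified by (1) or by reachability in $\Gamma$. All recorded relations are true. By the chain above, their transitive closure contains $(u,v)$ whenever $u\preceq v$. ∎

We now treat planar hierarchies, then hierarchies with a vortex, which are the main difficulty, and finally the general case.

## 2 Planar Hierarchies

We first study the sets of boundary points that can be reached from inside a disc. Place $1,\dots,m$ around a circle. Two pairs *alternate* if their four points are distinct and interleaved. A family of subsets of $[m]$ is a *disc family* if, for all members $A,B$, no pair in $A$ alternates with a pair in $B\setminus A$.

Suppose a directed graph is drawn in a disc with $1,\dots,m$ on the boundary, and let $S_u$ be the set of these points reachable from $u$. Then the $S_u$ form a disc family. Indeed, if $a,c\in S_u$ alternate with $b,d\in S_{u'}$, then a path from $u$ meets a path to $b$ or $d$, so $b$ or $d$ is in $S_u$.

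A *forward pointer* is a map $\nu\colon[m]\to[m+1]$ such that $\nu(x)>x$ and
$$x<z<\nu(x)\implies\nu(z)\le\nu(x). \tag{1}$$
Backward pointers are the mirror image. A *segment* is a set $\{x,\nu(x),\dots,\nu^t(x)\}\subseteq[m]$, stored by its two ends. It is a rootward path in the forest with parent map $\nu$, so Proposition 4(3) applies to it.

A short program can split a segment into its parts in $[1,i]$ and $(i,m]$. Take a forward segment that starts at $f\le i$ and ends beyond $i$, and let $p$ be its last point at most $i$. By (1), $\nu\le p$ on $[f,p)$ and $\nu\le\nu(p)$ on $[p,i]$. Hence $p$ is the leftmost maximizer of $\nu$ on $[f,i]$, which Proposition 4(3) finds.

**Proposition 6.** *For every disc family there are three pointers such that each member is a union of at most six segments, each lying entirely to the left of the next.*

*Proof.* Add all singletons to the family. We recurse on intervals $J$, starting from $[m]$. Let $\mathcal S_J$ consist of the members that meet $J$ and have a point outside $J\setminus\{\min J\}$, which we call an anchor. Call the sets $A\cap J$, for $A\in\mathcal S_J$, the *traces* on $J$. Their union is the *core* $C_J$, which contains $\min J$. Recurse on the maximal subintervals of $J\setminus C_J$.

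The cores partition $[m]$, and a point lying between two consecutive points of a core has its whole core between them. So sending $x$ to the next point of its core, or to $x+1$ if there is none, defines a forward pointer. A *run* of consecutive points of a core is a segment of this pointer.

For $A\in\mathcal S_J$ and any member $B$,
$$\text{there are no } b<a<b' \text{ in } J \text{ with } a\in A \text{ and } b,b'\in B\setminus A. \tag{2}$$
Otherwise $a$ and the anchor of $A$ would alternate with $b,b'$.

Let $S$ be a nonempty member, and let $J$ be the smallest interval of the recursion that contains it. If $\min J\in S$, then $S$ is a trace. Suppose not. Then $S\cap C_J$ is a run, since a skipped point of $C_J$ and the anchor of a set of $\mathcal S_J$ containing it would lie outside $S$ and alternate with two points of $S$. By (2), $S\setminus C_J$ lies in a single child interval $J'$. If this part is nonempty, it is a trace on $J'$, because $S\not\subseteq J'$. Thus $S$ consists of a run, a trace and a run, in this order. It remains to divide a trace into four segments.

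Fix $J$ and work inside $C_J$. Say that $y$ *follows* $x$ if $y>x$ and every trace meeting $[x,y)$ contains $y$. Let $\nu(x)$ be the least such $y$, or $x+1$ if there is none. If $y$ follows $x$, it follows every point of $C_J$ between them. Together with the nesting of the cores, this shows that $\nu$, defined in this way on all cores, satisfies (1). The third pointer is its mirror image.

Let $A$ be a trace. Call $b\in C_J\setminus A$ *right-type* if every trace containing $b$ contains all points of $A$ to the right of $b$. Define *left-type* symmetrically.

Suppose $b$ is right-type. We claim that each $y\in A$ with $y>b$ follows $b$. Choose a trace $B\ni b$, so that $y\in B$, and let $A'$ be a trace meeting $[b,y)$. If $b\in A'$, then $y\in A'$ because $b$ is right-type. Otherwise $y\in A'$ by (2) applied to $A'$ and $B$. This proves the claim.

Now let $x<y$ be consecutive points of $A$ to the right of $b$. Then $y$ follows $x$, and the trace $A$ shows that no earlier point does. So $\nu(x)=y$, and the part of $A$ to the right of a right-type point is a segment. The same holds on the left.

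Finally, let $b<a_0<b'$ with $a_0\in A$ and $b,b'\in C_J\setminus A$. We claim that $b$ is left-type or $b'$ is right-type. Otherwise a trace $B\ni b$ misses some $a\in A$ with $a<b$, and a trace $B'\ni b'$ misses some $a'\in A$ with $a'>b'$. Applying (2) to $a<b'<a'$ gives $a\in B'$. Applying it to $a<b<b'$ then gives $b'\in B$. Now $b<a_0<b'$ contradicts (2).

Call the maximal runs of $C_J\setminus A$ holes. If there are none, $A$ is a run. Otherwise, by the last claim, there is a hole such that all earlier holes consist of left-type points and all later holes of right-type points. Then $A$ consists of a backward segment, the two runs beside this hole, and a forward segment. ∎

We next recall the layering of Thorup (2004). Let $G$ be connected, and let $L_0$ be the set reachable from a fixed root. For odd $i$, let $L_i$ consist of the remaining vertices that reach an earlier layer. For even $i>0$, let it consist of the remaining vertices reachable from an earlier layer.

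The set $L_0\cup\dots\cup L_i$ is connected. It is closed under successors for even $i$, and under predecessors for odd $i$. Hence every arc between different layers goes from an odd layer to an adjacent even one, and a directed walk changes layer at most once.

The colouring in the next proof is the one used by Holm, Rotenberg and Thorup (2015) for their planar reachability data structure.

**Proposition 7.** *Reachability in planar directed graphs is cheap.*

*Proof.* We may assume that $G$ is connected. For each $i$, contract the layers before $L_i$ to a root, delete those after $L_{i+1}$, and reverse all arcs if $i$ is odd. Colour the root and $L_i$ green, and $L_{i+1}$ red. The root reaches every green vertex, and no arc goes from green to red. Every query not already excluded by the layers becomes a green–green or red–green query in one of these planar graphs. Proposition 4(5) answers the first kind.

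For the second kind, call an arc from red to green an *entry*, and write $\eta(x)$ for the head of entry $x$. Give each green vertex $v$ an additional entry $i_v$ from a new pendant red vertex. Take a tree of directed paths from the root spanning the green vertices, and a thin disc $N$ around it. Number the entries $1,\dots,m$ in the order in which they cross $\partial N$.

For red $u$, let $S_u$ be the set of entries whose tails $u$ reaches. The complement of $N$ in the sphere is a disc, so the $S_u$ form a disc family. Moreover, $u\preceq v$ if and only if $\eta(x)\preceq v$ for some $x\in S_u$. Split the segments of $S_u$ at $i_v$. We will compute two candidates in each resulting segment $\Sigma$, one of which works whenever some $x\in\Sigma$ works. The candidates are then checked by green–green queries.

Let $\eta(x)\preceq v$, and let $E_x\supseteq S_u$ be the set of entries whose tails lie in the same red component as the tail of $x$. The points $x$ and $i_v$ divide $\partial N$ into two arcs. We claim that on at least one of them, every $y\in E_x$ satisfies $\eta(x)\preceq\eta(y)$.

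Otherwise take a counterexample on each arc, say $a$ and $b$. These two entries, an undirected red path between their tails, and the tree path between their heads form a cycle. It crosses $\partial N$ only at $a$ and $b$, so it separates the points $x$ and $i_v$. The directed path from $\eta(x)$ to $v$ is green, and therefore meets this cycle at a tree ancestor of $\eta(a)$ or $\eta(b)$. This contradicts the choice of $a$ and $b$.

Suppose the claim holds for the arc that leaves $x$ in the increasing direction. The other direction gives the second candidate symmetrically. For each entry $z$, let $\tau(z)$ be the least integer $y>z$ such that, reading $y$ modulo $m$, we have $y\in E_z$ and $\eta(z)\not\preceq\eta(y)$. Put $\tau(z)=\infty$ if there is none. Then $\tau(x)>\max\Sigma$.

Our candidate is the leftmost maximizer $x^*$ of $\tau$ on $\Sigma$. If $x^*>x$, then $\eta(x)\preceq\eta(x^*)$, and hence $\tau(x^*)\le\tau(x)$, contrary to the choice of $x^*$. So $x^*\le x<\tau(x^*)$, which gives $\eta(x^*)\preceq\eta(x)\preceq v$. ∎

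## 3 Hierarchies with a Vortex

Now let $G=D\cup\Omega$, where $D$ is drawn in a disc with *terminals* $1,\dots,m$ in order on its boundary. The graph $\Omega$ is a *vortex of width $w$*: it meets $D$ exactly in the terminals, and has a path decomposition $B_1,\dots,B_m$ with $i\in B_i$ and $|B_i|\le w$.

Replace each vertex of $\Omega$ by one copy for each bag containing it, and join consecutive copies in both directions. Terminal $i$ is identified with its copy in $B_i$. This preserves reachability and makes the bags disjoint. We call the members of $B_i$ the *elements at position $i$*.

A path between elements then consists of two kinds of moves. A *step* is an arc of the vortex, and changes the position by at most one. A *jump* $x\to y$ is a directed path in $D$ between terminals. The jump relation is reflexive and transitive. Since paths with alternating ends meet,
$$\text{if } x\to y \text{ and } x'\to y' \text{ alternate, then } x\to y' \text{ and } x'\to y. \tag{3}$$

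A path may switch between steps and jumps arbitrarily often. To control this, we build a tree of signed intervals. No jump will leave a positive interval, and no jump will enter a negative one. The root is $[m]$, and is positive.

For a positive interval $J$, define its core by
$$C_J=\{y\in J:\ c\to y\text{ for some }c\le\min J\text{ or }c\ge\max J\}.$$
It contains both ends of $J$. The children of $J$ are the maximal subintervals of $J\setminus C_J$, and they are negative. For a negative interval, make the same construction with all jumps and signs reversed.

A positive interval $J$ has two properties.

* **(P1)** If $x\to y$ with $x,y\in J$, then $x\to z$ for every $z\in C_J$ between $x$ and $y$.
* **(P2)** A jump that ends in a child of $J$ starts in that child.

For (P1), let $z$ be strictly between $x$ and $y$, and take $c\to z$ as in the definition of $C_J$. If $c\in\{x,y\}$, use transitivity. Otherwise use (3).

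For (P2), let $x\to y$ with $y$ in a child. If $x\notin J$ or $x\in C_J$, then $y\in C_J$, which is false. If $x$ is in another child, some $z\in C_J$ lies strictly between $x$ and $y$. Its jump $c\to z$ alternates with $x\to y$, so $c\to y$, and again $y\in C_J$. This proves (P2), and justifies the signs of the children.

The next proposition rests on the following observation. A path from $u$ can only use jumps whose starting points $u$ reaches, and the rightward ones among these are confined to disjoint intervals.

**Proposition 8.** *Let $J$ be positive. Testing $u\preceq v$ is cheap for elements $u$ positioned in $J$ and $v$ positioned in $C_J$.*

*Proof.* A path that leaves $J$ passes through one of the at most $2w$ elements at its ends. Tables tell us which of these $u$ reaches and which reach $v$. We may therefore restrict $\preceq$ to paths inside $J$. By left–right symmetry, we may assume that $v$ is not to the left of $u$.

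Let $\rho(x)=\max\{y:x\to y\}$. By transitivity and (3), $x'\in[x,\rho(x)]$ implies $\rho(x')\le\rho(x)$. So the intervals $[x,\rho(x)]$ are nested or disjoint, and form a forest under inclusion. Let $c^-(x)$ and $c^+(x)$ be the nearest points of $C_J$ strictly to the left and right of $x$, when they exist.

Say that position $x$ is *linked* to $x$, $x\pm1$, $\rho(x)$ and $c^\pm(x)$. Build a directed graph $\Gamma$ on the elements in $J$ and one new vertex $\hat x$ for each position $x$. Its arcs go:

* from $p$ to $q$, if $p\preceq q$ and the position of $p$ is linked to that of $q$;
* from terminal $x$ to $\hat x$;
* from $\hat x$ to $\hat y$, if $[y,\rho(y)]$ is a child of $[x,\rho(x)]$ in the forest;
* from $\hat x$ to terminal $x$, if $x\in C_J$.

Through the new vertices, terminal $x$ reaches precisely the terminals in $C_J\cap[x,\rho(x)]$. By (P1), reachability between elements in $\Gamma$ therefore implies $\preceq$.

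The graph $\Gamma$ has bounded treewidth. The pairs $\{x,x+1\}$, the pairs $\{x,\rho(x)\}$, and the parent–child pairs $\{x,y\}$ do not alternate with one another. They form an outerplanar graph on $J$, which has a tree decomposition with at most three positions per bag. Add $c^\pm(x)$ to every bag containing $x$. This remains a tree decomposition, since a point $c\in C_J$ now occurs exactly in the bags that previously met a certain interval around $c$. Hence $\Gamma$ has treewidth less than $9(w+1)$.

Given $u$, define the *blocks* as the maximal sets among the singletons of $J$ and the intervals $[x,\rho(x)]$ with $u\preceq x$. The blocks partition $J$, and every rightward jump on a path from $u$ stays within a block. Let $X_u$ consist of $u$ and the elements reachable from $u$ at the two ends of its block. This list has at most $2w+1$ members and is a table of $u$. Call an element *found* if it is reachable from $X_u$ in $\Gamma$. By Proposition 4(5), it suffices to show that $u\preceq v$ implies that $v$ is found.

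*Case 1: $v$ is at an end of its block.* We show by induction on the blocks that every element $z\succeq u$ at an end of a block, from the block of $u$ rightwards, is found. For the block of $u$ this holds by definition. For a later block, a path from $u$ to $z$ first passes beyond the preceding block by a step, from an element $p$ at that block's right end to an element $q$ at the left end of the block of $z$. By induction $p$ is found, and both $(p,q)$ and $(q,z)$ are arcs of $\Gamma$.

*Case 2: $v$ is strictly inside its block $[x,\rho(x)]$.* Since the position of $v$ is in $C_J$, (P2) gives $\rho(x)\in C_J$. By Case 1, terminal $x$ is found, and hence so is every terminal of $C_J$ in the block.

Take a path from $u$ to $v$. Let $z$ be its last element that is $u$, or is at an end of the block, or is a terminal of $C_J$ in the block. Then $z$ is found.

The path cannot enter the block after $z$. A step into the block arrives at an end. A jump into it must come from the right of $\rho(x)\in C_J$, so by (P2) it lands in $C_J$. Thus the path stays in the block from $z$ on, and none of its remaining jumps lands in $C_J$. By (P2), each of them stays within one child of $J$.

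It follows that the position of $z$ is linked to the position of the next visit to $C_J$, and each such visit is linked to the next. These visits end at $v$, so $v$ is found. ∎

**Proposition 9.** *Testing $u\preceq v$ is cheap for all elements $u,v$.*

*Proof.* We apply Proposition 5 to the tree of signed intervals. An element sits at the interval whose core contains its position.

The edge from $J$ to a child $J'$ divides the positions into $J'$ and its complement. Its portals are the at most $4w$ elements at the two ends of $J'$ and at the two positions just outside $J'$. The former sit at $J'$ and the latter at $J$. Every step across the division joins two portals, and jumps cross it only from the side of the negative node to the side of the positive node.

Of two consecutive edges on a tree path, one is traversed from a positive node to a negative node. Any path from $u$ to $v$ must cross that division by a step, which gives hypothesis (2). For hypothesis (1) there are three cases.

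*Case 1: $u$ and $v$ sit at the same node.* Use Proposition 8, reversing all arcs if the node is negative.

*Case 2: $u$ sits at a negative node and $v$ at an adjacent positive node.* If the positive node is the parent, apply Proposition 8 to it. Otherwise reverse all arcs and apply Proposition 8 to the negative node.

*Case 3: $u$ sits at a positive node and $v$ at an adjacent negative node.* Every path from $u$ to $v$ uses one of boundedly many steps $(p,p')$ across this edge. Test $u\preceq p$ and $p'\preceq v$ by Case 1. ∎

**Proposition 10.** *Reachability in $G=D\cup\Omega$ is cheap.*

*Proof.* Let $u$ be a non-terminal vertex of $D$, and let $S$ be the set of terminals it reaches within $D$. These sets form a disc family, so Proposition 6 divides $S$ into at most six segments.

Consider a path from $u$ to an element, and its part after the last visit to a terminal $s\in S$. No jump in this part lands in $S$. So no such jump starts in $S$. Nor does it alternate with a pair in $S$, since it would then meet a path of $D$ from $u$. Consequently, if $s$ lies in a segment $\Sigma$, the path's successive visits to positions of $\Sigma$ are at equal or consecutive points of $\Sigma$ until it reaches an end of $\Sigma$. It cannot leave the interval spanned by $\Sigma$ before then.

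For $\Sigma=\{f,\nu(f),\dots,l\}$, we compute a set $Q_\Sigma\subseteq B_f\cup B_l$ of elements reachable from terminals of $\Sigma$. It will contain the first element at an end of $\Sigma$ on any such path.

Include $q\in B_f$ if some terminal of $\Sigma$ reaches it. To test this, look up the first terminal in the sequence $f,\nu(f),\dots$ that reaches $q$, and compare it with $l$. At the other end include $Q_l$, where
$$Q_f=\{q\in B_f:f\preceq q\},\qquad Q_{\nu(x)}=\{q\in B_{\nu(x)}:\ p\preceq q\text{ for some }p\in Q_x\cup\{\nu(x)\}\}.$$
If the path reaches $l$ first, then by induction its first visit to each position $x$ of $\Sigma$ from $s$ to $l$ lies in $Q_x$. The recursion defines a directed graph on the pairs $(x,Q)$ with $Q\subseteq B_x$, of treewidth less than $2^{w+1}$. So at most $2^w$ reachability tests determine $Q_l$.

*Case 1: $v$ is an element.* Split the segments of $S$ at the position of $v$. This position is now strictly inside the span of no segment, so every path from $u$ to $v$ meets some $Q_\Sigma$. Hence $u\preceq v$ if and only if $q\preceq v$ for one of boundedly many computed elements $q$, and Proposition 9 applies. Reversing all arcs also handles queries from an element to a non-terminal vertex of $D$.

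*Case 2: $v$ is a non-terminal vertex of $D$.* Test whether $u$ reaches $v$ within $D$ by Proposition 7. Suppose it does not, and let $T$ be the set of terminals that reach $v$ within $D$. Any path from $u$ to $v$ passes through $S$ and then $T$, so we may assume both are nonempty.

The sets $S$ and $T$ are disjoint and contain no alternating pairs, since otherwise $u$ would reach $v$ in $D$. Thus $T$ lies within one arc of the circle minus $S$. Split the segments of $S$ at $\min T$. Then no point of $T$ lies in the span of a segment, so again $u\preceq v$ if and only if $q\preceq v$ for some $q$ in some $Q_\Sigma$. These tests were handled in Case 1. ∎

## 4 Hierarchies with an Excluded Minor

A graph is *$k$-almost embeddable* if, after deleting at most $k$ *apex* vertices, it has the form $G_0\cup G_1\cup\dots\cup G_s$ with $s\le k$, as follows. The graph $G_0$ is drawn in a surface of Euler genus at most $k$ with $s$ boundary circles, called *cuffs*, which it meets only in vertices. The graphs $G_1,\dots,G_s$ are disjoint, and $G_i$ is a vortex of width $k$ whose terminals are the vertices on the $i$th cuff, in order.

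We use the structure theorem of Robertson and Seymour (2003). For every $h$ there is a $k$ such that every graph without a $K_h$ minor has a tree decomposition in which adjacent bags share at most $k$ vertices and every torso is $k$-almost embeddable. Here a torso is the graph induced on a bag, with each intersection with an adjacent bag completed to a clique.

We will cut the surface open along a few tree paths, as Kawarabayashi, Klein and Sommer (2011) do for distance oracles.

**Proposition 11.** *Reachability is cheap in directed graphs whose underlying graph is a subgraph of a $k$-almost embeddable graph.*

*Proof.* Tables detect paths through an apex vertex. Delete the apex vertices, and let $G$ be a connected component of what remains.

Take the layering of Section 2. Attaching each layer to the earlier ones by a forest of directed paths gives a rooted spanning tree $T$. Each root path $P$ of $T$ meets each layer in a directed path.

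For a fixed root path $P$, it is cheap to test whether $u\preceq z\preceq v$ for some $z\in P$. Such a $z$ lies in the layer of $u$ or of $v$, and these layers are equal or adjacent. For each of these layers $L$, compare the first vertex of $P\cap L$ reachable from $u$ with the last one that reaches $v$. Each vertex needs these tables for only three layers.

It therefore suffices to find a set $Z$, covered in $G$ by boundedly many root paths, such that Proposition 10 applies once the arcs meeting $Z$ are removed.

Take the part of $G$ drawn in the surface, together with all cuff vertices. Cap each cuff by a disc. If the $i$th cuff has vertices, add edges along it between consecutive ones, and join them by *spokes* to a new vertex $z_i$ in the cap. Add further edges outside these caps, allowing loops and parallel edges, until the drawn graph is connected and all its faces are discs. The added edges only serve to cut the surface.

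Define a spanning forest $F$ of the drawn graph. The parent of a vertex on the $i$th cuff is $z_i$, and every other drawn vertex of $G$ keeps its parent in $T$. This forest has at most $k+1$ roots, so at most $k$ edges extend it to a spanning tree. In a connected graph with disc faces on a closed surface of Euler genus $g$, any spanning tree can be extended by $g$ edges to a subgraph whose complement is an open disc (Eppstein, 2003). We thus obtain such a subgraph from $F$ and at most $2k$ additional edges.

Let $Y$ consist of these additional edges, the roots of $F$, and the paths in $F$ from the ends of the additional edges to their roots. It arises by removing pendant trees, so its complement is still an open disc. It contains at most $4k$ cuff vertices, each with its spoke. Let $Z$ consist of the vertices of $Y$ and the vortex bags of these cuff vertices. The vertices of $G$ in $Z$ are covered by boundedly many root paths of $T$.

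Cut the surface along $Y$ to obtain a disc. Each cuff vertex outside $Y$ has a spoke to the boundary of this disc, and we slide it along the spoke to its own boundary point. The cuff vertices in $Y$ divide the linear order of each vortex into intervals. The spokes of one interval lie between consecutive edges of $Y$ at $z_i$. Its vertices therefore become consecutive on the boundary, in their original order or its reverse.

A vortex vertex outside $Z$ occurs in the bags of only one interval. Replace each remaining bag $B_j$ by $(B_j\setminus Z)\cup\{j\}$, and concatenate the intervals around the boundary. This gives a single vortex of width $k$, in which terminals lying in $Z$ or outside $G$ are isolated. Proposition 10 now applies. ∎

**Proposition 12.** *For every $h$ there is a $d$ such that every directed graph without a $K_h$ minor has a reachability embedding of dimension $d$.*

*Proof.* Take the tree decomposition of the structure theorem. For a node $s$, let $G_s$ be the directed graph induced on its bag, with an additional arc from $x$ to $y$ whenever $x\preceq y$ in $G$ and both lie in the intersection with one adjacent bag. Any excursion of a path outside the bag starts and ends in one such intersection. So $G_s$ has the same reachability relation on the bag as $G$. Its underlying graph is a subgraph of the torso, so this relation is cheap by Proposition 11.

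Apply Proposition 5 with one copy of each vertex for each bag containing it. The portals of an edge are the copies, at its two endpoints, of the shared vertices. The shared vertices separate the two sides, so hypothesis (2) holds with $i=1$. For the same reason, a test at adjacent nodes reduces to boundedly many tests at equal nodes, which gives hypothesis (1).

Hence $\preceq$ has soft rank bounded in terms of $h$, and Definition 2 supplies the embedding. ∎

## A Proof of necessity

Proposition 12 shows that (3) implies (1) in Theorem 1. The next proposition completes the proof.

**Proposition 13.** *In Theorem 1, (1) implies (2), and (2) implies (3).*

*Proof.* Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$, so (1) implies (2).

Suppose (3) fails, so that every graph is a minor of a member of $\mathcal G$. A graph that has a minor of maximum degree at most three contains a subdivision of that minor. Hence $\mathcal G$ contains a subdivision of every graph of maximum degree at most three.

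Given $d$, take documents $v_1,\dots,v_d$ and a query $u_A$ for each $A\subseteq[d]$, with an arc from $u_A$ to $v_i$ when $i\in A$. Replace each query by a binary out-tree and each document by a binary in-tree, so that the maximum degree is at most three. Some subdivision of the resulting graph lies in $\mathcal G$. Orient each subdivided arc in its original direction. Then $u_A\preceq v_i$ if and only if $i\in A$, so the VC dimension is at least $d$. Since $d$ was arbitrary, (2) fails. ∎
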